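\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amssymb}
\usepackage{mathtools}

\def\rea{\mathbb{R}}
\def\adj{\mathrm{adj}}
\def\col{\mathrm{col}}
\def\tie{t_{\mathrm{IE}}}
\def\fct{\theta^{\mathrm{FCT}}}

\begin{document}
\begin{frontmatter}

\title{A Short Convergence Proof for an Adaptive Observer of
Affine-in-the-States Systems with Known Output Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a simpler proof of the main result of \citet{SRC}. It concerns
an observer for affine-in-the-states systems with a known output delay
and unknown parameters generated by a known linear model. With its two
regression filters started at zero, the observer recovers state and
parameters exactly once an excitation integral reaches a prescribed
threshold. Under uniform and bounded-input-bounded-state stability, all
its signals are bounded. Our proof needs no error equation. From the
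threshold on, the estimates do not depend on the initial parameter
guess, so we may suppose that the guess is correct, and then the
estimator never moves. We also show that the zero filter
initialization, which the original proof uses tacitly, cannot be
dropped.
\end{abstract}

\end{frontmatter}

\section{Introduction and Problem Formulation}
\label{sec1}

Measurements often reach an observer late, and the plant they describe
is seldom known exactly. Observers based on parameter estimation handle
the first difficulty in \citep{DEL}, the second in \citep{TVP}, and both
together in \citep{SRC}. This note is about the proof of the Proposition
in Section~2 of the last paper.

The plant is
\begin{subequations}
\label{sys}
\begin{align}
\dot x&=A(t)x+D(t)\eta+B(t),\label{plant}\\
\eta&=H(t)\xi,\qquad \dot\xi=\Gamma(t)\xi,\\
y(t)&=C(\varphi(t))x(\varphi(t)),
\end{align}
\end{subequations}
for $t\geq0$, with $x\in\rea^n$, $y\in\rea^p$, $\eta\in\rea^q$ and
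$\xi\in\rea^k$. The vectors $x(0)$ and $\xi(0)$ are unknown. All
coefficients are known, as is the continuous function $\varphi$, which
satisfies $0\leq\varphi(t)\leq t$. The matrices $A$, $B$, $D$ may be
functions of the input $u$, the output $y$ and time. We fix one
trajectory and evaluate them along it, which gives functions of time,
assumed continuous and bounded. The matrices $H$ and
$C(\varphi(\cdot))$ are measurable and bounded, and $\Gamma$ is locally
integrable.

Let $\Phi(t,s)$ be the transition matrix of $A$. Let
$\dot\Phi_\Gamma=\Gamma\Phi_\Gamma$ with $\Phi_\Gamma(0)=I_k$, and put
$M:=DH\Phi_\Gamma$. Thus
$$
\eta=H\Phi_\Gamma\xi(0),\qquad D\eta=M\xi(0).
$$
The following two stability assumptions of \citep{SRC} are needed only
for boundedness, and only at initial time zero.

\begin{assum}
\label{ass1}
$\Phi(t,0)$ and $\Phi_\Gamma(t)$ are bounded.
\end{assum}

\begin{assum}
\label{ass2}
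For every constant $v\in\rea^k$,
$$
\sup_{t\geq0}\int_0^t\big\|\Phi(t,s)[M(s)v+B(s)]\big\|\,ds<\infty .
$$
\end{assum}

The aim is to produce, with bounded signals, estimates that satisfy
\begin{equation}
\label{goal}
\hat x(t)=x(t),\quad \hat\eta(t)=\eta(t),\qquad \forall t\geq t_c,
\end{equation}
for a finite $t_c$. This property is called fixed-time convergence (FCT)
in \citep{SRC}.

We make explicit two points that are implicit in that paper. First, the
filters $Y$ and $\Omega$ below start at zero. The original proof relies
on this and the simulations there adopt it, although the problem is
formulated for arbitrary initial observer states. Second,
Assumption~\ref{ass2} is written there with the arbitrary vector
$\xi(0)$ in place of $v$ and is described as
bounded-input-bounded-state stability. We accordingly read it for every
$v$. Sections~\ref{sec3} and~\ref{sec4} show that the original statement
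is false if either convention is dropped.

The observer combines several known constructions. The generalized
parameter estimation-based observer (PEBO) expresses the state through a
constant unknown vector \citep{PEBO,GPEBO}. This vector is estimated by
dynamic regressor extension and mixing (DREM) \citep{DREM}, with the
filters of \citet{KRE}. A final correction makes the estimate exact in
finite time \citep{MIMO,NEW}. The usual analysis follows an arbitrary
initial error through these stages. We instead reduce to the case in
which there is no error to follow.

\section{Main Result}
\label{sec2}

We use the following excitation condition \citep{KRERIE}.

\begin{defn}
A scalar signal $\Delta$ is interval exciting (IE) with level $\rho>0$
at time $\tie<\infty$ if
$$
\int_0^{\tie}\Delta^2(s)\,ds\geq\rho .
$$
\end{defn}

\begin{prop}
\label{pro1}
Fix $\lambda,\gamma>0$ and $\mu\in(0,1)$. Attach to \eqref{sys} the
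observer of \citep{SRC},
\begin{subequations}
\label{obs}
\begin{align}
\dot\zeta&=A\zeta+B,\label{zeta}\\
\dot G&=AG+M,\\
\dot\Phi_A&=A\Phi_A, & \Phi_A(0)&=I_n,\label{phi}\\
\dot Y&=-\lambda Y+\lambda\Psi^\top z, & Y(0)&=0,\label{Y}\\
\dot\Omega&=-\lambda\Omega+\lambda\Psi^\top\Psi,
   & \Omega(0)&=0,\label{Om}\\
\dot{\hat\theta}&=-\gamma\Delta(\Delta\hat\theta-\mathcal Y),
   \label{est}\\
\dot w&=-\gamma\Delta^2w, & w(0)&=1,\label{w}
\end{align}
\end{subequations}
where $P:=[\,\Phi_A\;|\;-G\,]\in\rea^{n\times(n+k)}$
and\footnote{The block separator of $P$ is missing from the definition
of $\Psi$ printed in \citep{SRC}; the dimensions require it.}
\begin{gather*}
\Psi(t):=C(\varphi(t))P(\varphi(t)),\\
z(t):=C(\varphi(t))\zeta(\varphi(t))-y(t),\\
\mathcal Y:=\adj\{\Omega\}Y,\qquad \Delta:=\det\{\Omega\}.
\end{gather*}
With $w_c:=\min\{w,1-\mu\}$, the estimates are
\begin{gather}
\fct:=\frac{\hat\theta-w_c\,\hat\theta(0)}{1-w_c},\label{fct}\\
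\hat x:=\zeta-P\fct,\quad
\hat\eta:=H\Phi_\Gamma[\,0\;|\;I_k\,]\fct.\label{out}
\end{gather}
Let $x(0)$, $\xi(0)$, $\zeta(0)$, $G(0)$, $\hat\theta(0)$ be arbitrary,
and suppose that $\Delta$ is IE with level
$\rho=-\gamma^{-1}\ln(1-\mu)$ at time $\tie$. Then \eqref{goal} holds
with $t_c=\tie$. If Assumptions~\ref{ass1} and~\ref{ass2} also hold,
then all signals are bounded.
\end{prop}

\begin{pf}
With the plant trajectory fixed, \eqref{obs} is a cascade of linear
equations, so it has a unique solution on $[0,\infty)$.

\emph{Step 1: the initial guess is irrelevant.}
Equation \eqref{w} is the homogeneous part of \eqref{est}. So adding a
vector $a$ to $\hat\theta(0)$ adds $wa$ to $\hat\theta$, and leaves
$\hat\theta-w\hat\theta(0)$ and all other observer states unchanged. For
$t\geq\tie$ we have $w\leq e^{-\gamma\rho}=1-\mu$, that is, $w_c=w$.
Hence from $\tie$ on the estimates \eqref{fct}, \eqref{out} do not
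depend on $\hat\theta(0)$, and it suffices to prove \eqref{goal} for one
value of $\hat\theta(0)$.

\emph{Step 2: a correct guess never moves.}
By \eqref{zeta}--\eqref{phi}, for any constants $b\in\rea^n$ and
$v\in\rea^k$, the signal $X=\zeta-P\,\col(b,v)$ solves
\begin{equation}
\label{model}
\dot X=AX+Mv+B,\quad X(0)=\zeta(0)+G(0)v-b .
\end{equation}
Take $v=\xi(0)$, choose $b$ so that $X(0)=x(0)$, and put
$\theta:=\col(b,v)$. Then \eqref{model} is the plant \eqref{plant}, so
$x=\zeta-P\theta$ and $z=\Psi\theta$. By \eqref{Om}, $\Omega\theta$ now
solves \eqref{Y}, so $\mathcal Y=\adj\{\Omega\}\Omega\theta=\Delta\theta$
and $\theta$ is an equilibrium of \eqref{est}. The choice
$\hat\theta(0)=\theta$ therefore gives
$\hat\theta\equiv\fct\equiv\theta$, whence $\hat x\equiv x$ and
$\hat\eta\equiv\eta$. This proves \eqref{goal}.

\emph{Boundedness.}
By the two assumptions and variation of constants, the solution
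$\zeta-P\,\col(b,v)$ of \eqref{model} is bounded for every $b$ and $v$.
Hence $\zeta$, $P$, $x$, $y$, $z$, $\Psi$ are bounded and, as
$\lambda>0$, so are $Y$, $\Omega$, $\mathcal Y$, $\Delta$.
Assumption~\ref{ass1} bounds $\xi$, $\eta$ and $M$, while
$0<w_c\leq w\leq1$. Finally, for any $\hat\theta(0)$, the signal $\fct$
is continuous and equals $\theta$ from $\tie$ on. It is thus bounded,
and so are $\hat x$, $\hat\eta$ and
$\hat\theta=(1-w_c)\fct+w_c\hat\theta(0)$. \hfill$\square$
\end{pf}

\section{Discussion}
\label{sec3}

The proof in \citep{SRC} introduces a state error and a parameter error,
and derives and solves a differential equation for each. It then matches
the second solution with $w$ and rearranges the result to isolate
$\theta$. The finite-time estimator is treated in the same way in
\citep[Proposition~6]{NEW}. That argument is already elementary. What
Step~1 removes is the analysis of the estimation transient: the only
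solution of \eqref{est} that we compute is a constant.

The hypotheses also separate. Step~1 uses nothing about the plant,
Step~2 uses no excitation, and neither uses stability or the upper bound
on the delay imposed in \citep{SRC}. The single equation \eqref{model}
supplies both the equilibrium and the bounds on $x$, $\zeta$ and $G$.

\begin{itemize}
\item The identities verified in Step~2 are known. The formula
$x=\zeta-P\theta$ is the PEBO parameterization \citep{GPEBO,SRC},
$Y=\Omega\theta$ goes back to \citet{KRE}, and multiplication by the
adjugate is the mixing step of \citep{DREM}. The general plan of showing
that an observer forgets its initial condition and admits the true
trajectory as one solution is familiar from contraction analysis
\citep{LS}. There the forgetting is asymptotic, whereas here it is
exact.

\item Recent algebraic observers \citep{ASLO,KAO} have short proofs
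because they replace \eqref{est}, \eqref{w} and \eqref{fct} by a matrix
inversion. They are different observers, so those proofs do not give
Proposition~\ref{pro1}. They need no initial guess by construction.
Step~1 shows that the present observer becomes independent of its guess
at time $\tie$.

\item The filters cannot be initialized freely. Let $\Omega(0)$ be
symmetric positive semidefinite, keep the IE hypothesis, and suppose
that $r:=Y(0)-\Omega(0)\theta\neq0$. Then
$Y=\Omega\theta+e^{-\lambda t}r$. Step~1 still applies, so we may take
$\hat\theta(0)=\theta$. For $t\geq\tie$, variation of constants in
\eqref{est} gives
\begin{gather*}
\fct(t)-\theta=\frac{\gamma w(t)}{1-w(t)}\,S(t)\,r,\\
S(t):=\int_0^t\frac{e^{-\lambda s}}{w(s)}\,
      \Delta(s)\,\adj\{\Omega(s)\}\,ds .
\end{gather*}
The matrix $\Delta\,\adj\{\Omega\}$ vanishes where $\Delta=0$ and equals
the positive definite matrix $\Delta^2\Omega^{-1}$ elsewhere. By IE,
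$S(t)$ is positive definite, so $\fct(t)\neq\theta$ for all
$t\geq\tie$. If $H=I_k$, the map from $\fct$ to $(\hat x,\hat\eta)$ in
\eqref{out} is injective, because $\Phi_A$ and $\Phi_\Gamma$ are
invertible. Then \eqref{goal} fails for every $t_c$.
\end{itemize}

\section{Examples}
\label{sec4}

One scalar plant shows the need for both conventions of
Section~\ref{sec1}. Take
$$
\dot x=-x+\eta,\qquad y=x,
$$
with $\eta$ constant, so that $C=D=H=M=1$, $\Gamma=0$ and
$\varphi(t)=t$. Let $\lambda=1$, $G(0)=0$ and $\Omega(0)=0$. The plant
can be put in the form \eqref{sys} in two ways.

\begin{itemize}
\item[\bf C1] $A=-1$, $B=0$. Both assumptions hold. The entries of
$\Psi=[\,e^{-t}\;|\;e^{-t}-1\,]$ are linearly independent on every
interval, so $\Delta(t)>0$ for $t>0$, and the IE hypothesis holds for
large $\gamma$. By the last remark of Section~\ref{sec3}, every
$Y(0)\neq0$ nevertheless violates \eqref{goal}.

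\item[\bf C2] $A=0$, $B=-y$. Assumption~\ref{ass1} holds. Along every
trajectory,
$$
M\xi(0)+B(t)=[\xi(0)-x(0)]e^{-t},
$$
so the bound in Assumption~\ref{ass2} holds for the single value
$v=\xi(0)$. Moreover, $\Psi=[\,1\;|\;-t\,]$ and
$$
\Delta(t)=(1-e^{-t})^2-t^2e^{-t}\to1,
$$
so $\Delta$ is bounded and reaches every excitation level. Yet $G(t)=t$
is unbounded.
\end{itemize}

Our proof also settles what remains true if Assumption~\ref{ass2} is
required only for $v=\xi(0)$, with the other hypotheses unchanged.
Property \eqref{goal} is unaffected. The signals $x$ and $\eta$ are
still bounded, and hence so are all the estimates. Since
$\zeta=x+P\theta$, the last paragraph of the proof shows that all
signals are bounded if and only if $G$ is.

\section{Conclusions and Future Research}
\label{sec5}

With zero initial filter states and the stated excitation level, exact
convergence of the observer of \citep{SRC} follows from two facts: the
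estimates forget the initial guess, and the correct guess is an
equilibrium. The first fact holds for arbitrary data, including noisy
measurements or an incorrectly modelled delay. A study of robustness
after $\tie$ could therefore also start the estimator at the true
parameter. We have not pursued this.

\end{document}
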